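# How Much Does Height Add to a Soft Oblique Decision Forest?

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft-routed oblique decision forests are trained by gradient descent and have been used to enforce group fairness on data streams. A tree of height $h$ has $2^h$ leaves, and existing complexity bounds grow exponentially with $h$. We ask how much of this growth is real when inputs have norm at most $B$ and the routing weights are bounded. If the weights of each tree lie in a Frobenius ball of radius $R$, the Rademacher complexity is $O((1+RB)/\sqrt n)$ at every height and in every dimension. This bound has no logarithmic factors, allows arbitrary biases and arbitrary bounded leaves, and is attained by a single node. If each node separately has norm at most $R$, height matters through its square root: for fixed $RB$ and large dimension, the capacity is $\exp(\Theta(RB\sqrt h))$. We also determine the order of this exponent in every dimension, and the order of the capacity under every finite $\ell_q$ norm across nodes. The upper bounds hold for adaptively chosen inputs. As consequences, we obtain height-free online regret and bounds on the memory needed to track the demographic parity of a forest.

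## 1 Introduction

A learner that enforces demographic parity on a stream must evaluate its current model on people it saw earlier. Keeping all of their records is expensive. Basu Roy Chowdhury et al. (2024) address this with *Aranyani*, a soft-routed oblique forest that keeps running statistics at its nodes. Height is central to their analysis. Their parity bound and their Rademacher bound, $2^h/\sqrt n$, are both exponential in $h$, and they read the two together as a trade-off between fairness and expressivity.

Their standing assumptions, however, bound the inputs and place the node parameters in a Frobenius ball. A logistic node with bounded weights is a noisy test. A tree must spend several levels, or a large share of its weight budget, to make one reliable decision. It is therefore unclear that extra levels buy exponentially more expressive power, or any at all. This leads to our question: *how does the capacity of a norm-bounded soft tree depend on its height?*

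We call $\mathrm{Cap}$ the smallest constant for which the Rademacher complexity is always at most $\sqrt{\mathrm{Cap}/n}$. With $\rho=RB$, the answers are as follows.

| Constraint on node weights | Capacity | Lower bound holds when |
|---|---|---|
| $\sum_v\lVert w_v\rVert^2\le R^2$ | $\Theta((1+\rho)^2)$ | $h\ge1$, $d\ge\rho^2$ |
| $\sum_v\lVert w_v\rVert^q\le R^q$, $2\le q<\infty$ | $\Theta_q((1+\rho)^q)$ | $h,d\ge q\log_2\rho$ |
| $\max_v\lVert w_v\rVert\le R$ | $\exp\Theta\big(\min\{h,\ d\log(1+\rho\sqrt h/d)\}\big)$ | $1\le\rho\le2^h$ |

The first row covers the setting of Aranyani. It says that a forest of any height has, up to an absolute constant, the worst-case capacity of one logistic node. This holds even though the $2^h$ leaf values and $2^h-1$ biases are not charged to the norm.

The rest of the paper proceeds in four steps. (a) Section 2 defines the forests. (b) Section 3 represents them as averages of random hard formulas. (c) Section 4 states the capacity bounds. (d) Section 5 applies them to streams. All proofs are in Appendix A.

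## 2 Oblique Decision Trees

We use the model of Basu Roy Chowdhury et al. (2024) with the logistic activation $\sigma(z)=1/(1+e^{-z})$. It is a hierarchical mixture of constant experts (Jordan & Jacobs, 1994). Inputs lie in the Euclidean ball $\mathcal X=\{x\in\mathbb R^d:\|x\|\le B\}$.

**Definition 1 (Soft-routed tree).** Take a complete binary tree of height $h\ge1$. An internal node $v$ sends $x$ to its child $v+$ with probability $n_v(x)=\sigma(w_v\cdot x+b_v)$, and otherwise to its child $v-$. Let $p_l(x)$ be the probability of reaching leaf $l$. The tree computes
$$f(x)=\sum_l p_l(x)\theta_l,\qquad \theta_l\in[-1,1].$$

**Definition 2 (Norm-bounded forests).** For $1\le q\le\infty$, the class $\mathcal H_q$ consists of all convex combinations of height-$h$ trees in which the vector $(\|w_v\|)_v$ has $\ell_q$ norm at most $R$. The biases are unrestricted.

Thus $\mathcal H_2$ is the Frobenius class, and $\mathcal H_\infty$ bounds each node separately. Shorter and unbalanced trees are included by padding with zero weights. If leaves are vectors of norm at most one, the output along any unit direction belongs to the scalar class. Throughout, $\rho=RB>0$.

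## 3 Soft Trees as Random Hard Formulas

### 3.1 Problem Formulation

For independent uniform signs $\epsilon_t$, let
$$\hat R_n(\mathcal H)=\frac1n\,\mathbb E\sup_{f\in\mathcal H}\sum_{t=1}^n\epsilon_tf(x_t),\qquad \mathrm{Cap}(\mathcal H)=\sup_{n,\ x_1,\dots,x_n\in\mathcal X}n\hat R_n(\mathcal H)^2 .$$
The online version $\mathrm{Cap}^{\rm seq}$ allows $x_t$ to depend on $\epsilon_1,\dots,\epsilon_{t-1}$ (Rakhlin et al., 2015).

For lower bounds we use $\mathrm{fat}(\mathcal H)$. This is the largest number of points $x_i$ such that every sign vector $y$ is realized by some $f\in\mathcal H$, in the sense that $y_if(x_i)\ge1/2$ for all $i$. From the definitions,
$$\mathrm{fat}(\mathcal H)/4\le\mathrm{Cap}(\mathcal H)\le\mathrm{Cap}^{\rm seq}(\mathcal H).$$

### 3.2 The Cost of a Function

Our upper bounds use a second-moment form of the standard relative-entropy argument (see Kakade et al., 2008).

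**Lemma 1 (Entropy Bound).** *Let $P$ be a probability law on a space of objects $\phi$, each defining a function $\mathcal X\to\mathbb R$. Suppose that for every $f\in\mathcal H$ there is a law $Q$ with*
$$\mathrm{KL}(Q\|P)\le K,\qquad \mathbb E_Q\phi(x)=f(x),\qquad \mathbb E_Q\phi(x)^2\le V\quad\text{for all }x.$$
*Then the convex hull of $\mathcal H$ has $\mathrm{Cap}^{\rm seq}\le2KV$.*

We now fix a law $P$ that does not depend on $h$. Rescale so that $B=1$ and $R=\rho$, and let $u(x)=(x,\sqrt{1-\|x\|^2})$. A *random formula* $\phi:\mathcal X\to\{0,1\}$ takes each of five forms with probability $1/5$:

1. the constant $0$;
2. the constant $1$;
3. $\mathbf 1\{\xi\cdot u(x)>0\}$, with $\xi\sim N(0,I_{d+1})$;
4. $\mathbf 1\{\xi\cdot u(x)+\zeta>0\}$, with $(\xi,\zeta)\sim N(0,I_{d+2})$;
5. $\phi_1\phi_2+(1-\phi_1)\phi_3$, with $\phi_1,\phi_2,\phi_3$ independent random formulas.

The mean number of recursive calls is $3/5$, so the formula is almost surely finite. The *cost* of $g:\mathcal X\to[0,1]$ is
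$$K(g)=\inf\{\mathrm{KL}(Q\|P):\ \mathbb E_Q\phi(x)=g(x)\text{ for all }x\in\mathcal X\}.$$

### 3.3 Random Pruning

Copying a tree into a formula node by node would cost order $2^h$. We avoid this by writing each node as
$$n_v(x)=\alpha_v+a_vg_v(x),\qquad \alpha_v+\beta_v+a_v=1,$$
with nonnegative coefficients and $g_v$ valued in $[0,1]$. With probability $\alpha_v$ we keep only the subtree at $v+$, and with probability $\beta_v$ only the subtree at $v-$. With probability $a_v$ we keep both and route by $g_v$. The expected output is unchanged at every input. The main step of the analysis shows that the expected size of the pruned tree is bounded independently of $h$.

## 4 Theoretical Analysis

Below, $C,c>0$ are absolute constants and $C_q,c_q>0$ depend only on $q$. Their values may change between occurrences. We begin with a single node.

**Lemma 2 (Node Cost).** *Let $n(x)=\sigma(w\cdot x+b)$, $r=\|w\|$ and $m=\min\{\sigma(b),\sigma(-b)\}$.*

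*(i) For every $b$, we have $K(n)\le C(1+r^2)$.*

*(ii) If $r\le1/6$, then $n=\alpha+ag$ with $\alpha,a\ge0$, $\alpha+a\le1$, $a\le6rm$ and $K(g)\le C$.*

The factor $m$ in (ii) is what permits free biases. A node with a large bias rarely keeps both subtrees. A balanced node keeps both more often, but it also roughly halves the survival probability of each descendant. A potential function sets these two effects against each other.

**Lemma 3 (Tree Cost).** *For $2\le q<\infty$ and every $h$ and $d$, each $f\in\mathcal H_q$ satisfies $K((1+f)/2)\le C_q(1+\rho)^q$.*

Together with two shattering constructions, this gives our first theorem (proof in Appendix A.5).

**Theorem 1 (Height-Free Capacity).** *Let $1\le q<\infty$ and $\bar q=\max\{q,2\}$. For every $h$ and $d$,*
$$\mathrm{Cap}^{\rm seq}(\mathcal H_q)\le C_q(1+\rho)^{\bar q}.$$
*Conversely, $\mathrm{fat}(\mathcal H_q)\ge c_q(1+\rho)^{\bar q}$ in each of the following cases:*

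*(i) $q\le2$ and $d\ge\rho^2$;*

*(ii) $q\ge2$ and $\min\{h,d\}\ge q\log_2\rho$.*

Under a Frobenius budget, height therefore changes only the dimension in which the worst case can occur. One node reaches capacity of order $\rho^2$ in dimension $\rho^2$, while a deep tree reaches it in dimension $2\log_2\rho$.

Theorem 1 also corrects the bound $2^h/\sqrt n$ in Lemma 2 of Basu Roy Chowdhury et al. (2024). That proof exchanges a supremum with an expectation, and case (i) exceeds the stated bound at $h=1$ once $\rho$ is large. Under their assumptions, a valid replacement is $C(1+RB)/\sqrt n$.

We next bound each node separately. The relevant quantity is the *leaf mass*
$$S=\sum_l\max_{x\in\mathcal X}p_l(x).$$
Along a root-to-leaf path, regard the weights as covariates, the turns as labels, and the input $x$ as an unknown parameter. The tree then becomes an adaptive design for logistic regression, and $S$ is its Shtarkov sum. The Gaussian-mixture regret argument of Kakade & Ng (2005) gives the following.

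**Lemma 4 (Leaf Mass).** *Every tree with $\max_v\|w_v\|\le R$ satisfies*
$$S\le\min\big\{2^h,\ e^{\rho\sqrt h/2},\ (1+\rho\sqrt h/d)^d\big\}.$$

This concerns one fixed routing. The next lemma shows that optimizing over all $2^h-1$ nodes costs only a polynomial factor.

**Lemma 5 (Leaf Mass Controls Capacity).** *If every tree with $\max_v\|w_v\|\le R$ has $S\le N$, for an integer $N$, then $\mathrm{Cap}^{\rm seq}(\mathcal H_\infty)\le Ch^2(1+\rho)^4N$.*

An error-correcting code supplies the matching lower bound (proof in Appendix A.8).

**Theorem 2 (Square-Root Law).** *Let $\Lambda=\min\{h,\ d\log(1+\rho\sqrt h/d)\}$. For all $h,d,\rho$,*
$$\mathrm{fat}(\mathcal H_\infty)\ge c\,e^{c\Lambda},\qquad \mathrm{Cap}^{\rm seq}(\mathcal H_\infty)\le Ch^2(1+\rho)^4e^{\Lambda}.$$
*In particular, $\log(1+\mathrm{Cap}(\mathcal H_\infty))=\Theta(\Lambda)$ with absolute constants whenever $1\le\rho\le2^h$. If $\rho$ is fixed, $h\to\infty$ and $d\ge\rho\sqrt h$, then*
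$$0.19\le\liminf\frac{\log\mathrm{Cap}(\mathcal H_\infty)}{\rho\sqrt h}\le\limsup\frac{\log\mathrm{Cap}^{\rm seq}(\mathcal H_\infty)}{\rho\sqrt h}\le\frac12 .$$

The square root has a simple explanation. A unit vector can carry $k$ bits in coordinates of size $1/\sqrt k$. Reading one of them takes about $k/\rho^2$ noisy tests, so reading all of them takes height $k^2/\rho^2$. Theorem 2 shows that adaptive oblique routing improves on this scheme by at most a constant factor in $k$.

## 5 Consequences for Online Settings

### 5.1 Tracking Demographic Parity

Let $\mathcal D_0,\mathcal D_1$ be the empirical distributions of the two groups in a stream, and let $\mathrm{DP}(f)=|\mathbb E_{\mathcal D_0}f-\mathbb E_{\mathcal D_1}f|$. The reservoir baseline of Basu Roy Chowdhury et al. (2024) stores the entire stream. We ask how much must be stored to evaluate whichever forest the learner later chooses.

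**Corollary 1 (Memory).** *Let $\mathcal H=\mathcal H_q$ with $1\le q\le\infty$.*

*(i) A sample of $C(\mathrm{Cap}(\mathcal H)+\log(2/\delta))/\varepsilon^2$ independent draws from each group estimates $\mathrm{DP}(f)$ within $\varepsilon$, simultaneously for all $f\in\mathcal H$, with probability at least $1-\delta$.*

*(ii) Any summary that achieves this on every stream with $\varepsilon=1/4$ and $\delta=1/2$ uses at least $\mathrm{fat}(\mathcal H)/45-3$ bits.*

Under the Frobenius assumption, $O((1+R^2B^2)/\varepsilon^2)$ stored instances thus suffice at constant confidence, at any height. Under per-node bounds, in the asymptotic regime of Theorem 2, $e^{O(RB\sqrt h)}$ instances suffice at constant accuracy. In that regime any collection of aggregate statistics needs $e^{\Omega(RB\sqrt h)}$ bits.

### 5.2 Regret

**Corollary 2 (Height-Free Regret).** *Fix $R$ and a horizon $T$. There is an online forecaster with regret at most $CL(1+RB)\sqrt T$ against all forests in $\mathcal H_2$ of all heights at once. This holds for every input sequence and every sequence of convex $L$-Lipschitz losses on $[-1,1]$.*

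The forecaster runs exponential weights over random formulas. We make no claim about its running time.

## 6 Related Works

**Capacity of trees.** Azran & Meir (2004) give Rademacher bounds for hierarchical mixtures that add up the complexities of the components. Building on Jiang (2000), Amaldi et al. (2021) bound the VC dimension of logistic trees by $O(2^{4h}d^2)$. Akretche et al. (2024) obtain logarithmic dependence on the number of experts when routing is $\varepsilon$-locally private. Their bounds multiply the empirical risk by $e^{2\varepsilon}$, and in $\mathcal H_\infty$ the parameter $\varepsilon$ can be of order $\rho h$. For hard trees, Bennett et al. (2000) combine node margins with tree size. Golea et al. (1997) use a data-dependent effective number of leaves together with the VC dimension of the node tests. Norm-based bounds for feedforward networks (Bartlett, 1998; Golowich et al., 2018) share our motivation. We know of no earlier height-free bound, or square-root law, for soft trees.

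**Randomized representations.** Viewing a probit unit as a Gaussian average of halfspaces is standard in PAC-Bayes analysis (Langford & Shawe-Taylor, 2002). It was extended to networks by Letarte et al. (2019) and Biggs & Guedj (2022). We also use the normal scale mixture for the logistic law (Stefanski, 1991) and the hemisphere density of Kochen & Specker (1967). Our series constructions are in the style of Bernoulli factories (Keane & O'Brien, 1994), and Lemma 5 uses the Poisson estimator (Beskos et al., 2006). The pruning argument, which pays for the free leaves and biases, is the main new ingredient of Theorem 1.

**Online logistic regression.** The calculation in Lemma 4 is that of Kakade & Ng (2005), with the roles of inputs and weights exchanged. Liu et al. (2024) characterize minimax log-loss regret by Shtarkov sums over context trees. Shamir (2020) proves regret lower bounds from distinguishable grids and finds a transition near dimension $\sqrt T$. Our lower bound for Theorem 2 uses grids in the same spirit.

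## 7 Conclusion

The number of leaves greatly overstates the capacity of a norm-bounded soft tree. Under a Frobenius budget, the worst-case capacity is that of one node. Under per-node budgets, its logarithm grows as $RB\sqrt h$ in high dimension. The exact constant in this exponent remains open, and we have placed it between $0.19$ and $0.5$. It also remains open whether an efficient algorithm attains the regret of Corollary 2.

## A Theoretical Proofs

### A.1 Conventions and Basic Rules

We take $B=1$ and $R=\rho$, and write $\Phi$ for the standard normal distribution function. All laws constructed below depend measurably on their parameters, so they can be mixed. The cost obeys four rules.

**(K1) Mixtures.** The cost is convex, because relative entropy is convex. In particular, every constant in $[0,1]$ costs at most $\log5$.

**(K2) Branching.** Choosing form 5 with independent subformulas gives
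$$K(gg_1+(1-g)g_2)\le\log5+K(g)+K(g_1)+K(g_2).$$
Hence $K(1-g)\le K(g)+C$ and $K(gg')\le K(g)+K(g')+C$.

**(K3) Linear functions.** If $\|w\|\le1$, then $K((1+w\cdot x)/2)\le\log(5\pi)$.

By (K1) we may assume $\|w\|=1$. Put $\bar w=(w,0)$. Choose form 3, giving $\xi$ the density $\sqrt{2\pi}\,(\xi\cdot\bar w)_+$ relative to the standard Gaussian. This density has second moment $\pi$, so its relative entropy is at most $\log\pi$. Its even part integrates to zero against the odd function $\operatorname{sign}(\xi\cdot u(x))$. The mean of that function is therefore
$$\tfrac{\sqrt{2\pi}}2\,\mathbb E_{N(0,I)}\big[(\xi\cdot\bar w)\operatorname{sign}(\xi\cdot u(x))\big]=\bar w\cdot u(x)=w\cdot x.$$

**(K4) Logistic functions.** We have $K(\sigma(w\cdot x+b))\le\log5+\|w\|^2+b^2$.

Choose form 4 and shift the mean of $(\xi,\zeta)$ to $\sqrt2(w,0,b)$. This represents $\Phi(w\cdot x+b)$ with relative entropy $\log5+\|w\|^2+b^2$. By (K1), it suffices to show that $\sigma(z)=\mathbb E\,\Phi(\tau z)$ for some $\tau>0$ with $\mathbb E\tau^2\le1$.

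The product formula for $\cosh$ gives
$$\sigma'(z)=\frac14\prod_{k\ge1}\Big(1+\frac{z^2}{(2k-1)^2\pi^2}\Big)^{-2}=\frac14\,\mathbb Ee^{-Uz^2/2},\qquad U=\sum_{k\ge1}\frac{2G_k}{(2k-1)^2\pi^2},$$
where the $G_k$ are independent Gamma$(2,1)$ variables. Thus $\mathbb EU=1/2$. Integrating over $z$ shows that $\sqrt{2\pi}/(4\sqrt U)$ has mean one. Let $\tau=\sqrt U$ under the law reweighted by this factor. Then $\sigma(z)=\mathbb E\,\Phi(\tau z)$, and $\mathbb E\tau^2=\frac{\sqrt{2\pi}}4\mathbb E\sqrt U\le\sqrt\pi/4<1$.

### A.2 Proof of Lemma 1

For $\lambda>0$, put
$$Z=\mathbb E_{\phi\sim P}\exp\Big(\lambda\sum_t\epsilon_t\phi(x_t)-\frac{\lambda^2}2\sum_t\phi(x_t)^2\Big).$$
Since $\cosh z\le e^{z^2/2}$ and $x_t$ depends only on earlier signs, $\mathbb E_\epsilon Z\le1$. The Donsker–Varadhan inequality states that $\mathbb E_QW\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^W$ for $Q$-integrable $W$. For every $f\in\mathcal H$, it gives
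$$\lambda\sum_t\epsilon_tf(x_t)\le K+\log Z+\lambda^2nV/2 .$$
The same inequality then holds on the convex hull. Take the supremum and then the expectation, using $\mathbb E\log Z\le0$. Optimizing $\lambda$ yields $n\hat R_n\le\sqrt{2KVn}$. ∎

### A.3 Proof of Lemma 2

The case $r=0$ is immediate. Replacing $n$ by $1-n$ and using (K2), we may assume $b\le0$. Put $y(x)=(1+w\cdot x/r)/2\in[0,1]$. By (K2) and (K3), $K(y^k)\le C(1+k)$.

**Part (i).** If $b\ge-r-1$, apply (K4). Otherwise set $\kappa=e^{b+r}<1/e$ and $E(x)=e^{w\cdot x-r}$, so that $n=\kappa E/(1+\kappa E)$. We have $E=\mathbb E\,y^J$ for $J\sim\mathrm{Poisson}(2r)$, and hence $K(E)\le C(1+r)$.

Define $E_0=0$ and $E_{j+1}=E\cdot(1-E_j)$. Then $K(E_j)\le C(1+j)(1+r)$. The mixture $G=\sum_{j\ge0}(1-\kappa)\kappa^jE_j$ satisfies $G=\kappa E(1-G)$, so $G=n$. The mixing law has mean less than one. Therefore $K(n)\le C(1+r)$.

**Part (ii).** Let $\mu=\sigma(b-r)$, so that $\mu\le m\le1/2$. For complex $z$ with $|z|\le\log2$, we have $|e^z-1|\le1$. Hence
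$$\sigma(b-r+z)-\mu=\frac{\mu(1-\mu)(e^z-1)}{1+\mu(e^z-1)}$$
is analytic on that disc and has modulus at most $\mu$. Cauchy's estimates, with $z=2ry$ and $2/\log2<3$, give
$$n=\mu+\sum_{k\ge1}\gamma_ky^k,\qquad|\gamma_k|\le\mu(3r)^k\le a2^{-k},\qquad a:=6r\mu\le\mu .$$

Let $\lambda_k=2^k|\gamma_k|/a\in[0,1]$. Set $g_k=\lambda_ky^k$ if $\gamma_k\ge0$, and $g_k=\lambda_k(1-y^k)$ otherwise. Then $n=\alpha+ag$, where
$$g=\sum_{k\ge1}2^{-k}g_k,\qquad \alpha=\mu-\sum_{k:\gamma_k<0}|\gamma_k|\in[0,\mu].$$
Finally, $\alpha+a\le2\mu\le1$ and $K(g)\le\sum_k2^{-k}C(1+k)\le C$. ∎

### A.4 Proof of Lemma 3

By (K1) it suffices to treat one tree. Write $r_v=\|w_v\|$ and $m_v=\min\{\sigma(b_v),\sigma(-b_v)\}$. Call $v$ *weak* if $r_v\le1/6$, and *strong* otherwise.

At a weak node, take $n_v=\alpha_v+a_vg_v$ from Lemma 2(ii). At a strong node, take $\alpha_v=0$, $a_v=1$ and $g_v=n_v$. In both cases put $\beta_v=1-\alpha_v-a_v$. Since $q\ge2$,
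$$\#\{\text{strong nodes}\}\le(6\rho)^q,\qquad\sum_{v\text{ strong}}r_v^2\le(6\rho)^q.\tag{1}$$

**Step 1: cost in terms of the pruned size.** Define survival probabilities in $[0,1]$ by
$$M_{\rm root}=1,\qquad M_{v+}=M_v(\alpha_v+a_v),\qquad M_{v-}=M_v(\beta_v+a_v).$$
Put $A=\sum_vM_va_v$, summed over internal nodes. Since $M_{v+}+M_{v-}=M_v(1+a_v)$, the leaves satisfy $\sum_lM_l=1+A$.

Let $F_v$ be the function computed by the subtree at $v$ with leaf values $(1+\theta_l)/2$. Then
$$F_v=\alpha_vF_{v+}+\beta_vF_{v-}+a_v\big(g_vF_{v+}+(1-g_v)F_{v-}\big).$$
By (K1) and (K2),
$$K(F_v)\le(\alpha_v+a_v)K(F_{v+})+(\beta_v+a_v)K(F_{v-})+a_v(\log5+K(g_v)).$$
Unroll this recursion and apply Lemma 2 and (1):
$$K(F_{\rm root})\le(1+A)\log5+\sum_vM_va_v(\log5+K(g_v))\le C\big(1+A+(6\rho)^q\big).\tag{2}$$

**Step 2: bounding the pruned size.** Let $q'=q/(q-1)\in(1,2]$ and $\kappa=1-2^{1-q'}>0$. Evaluating $n_v$ at $x=0$ shows that
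$$\alpha_v+a_v\ge\sigma(b_v),\qquad\beta_v+a_v\ge\sigma(-b_v).$$
The two excesses sum to $a_v$. The map $t\mapsto t^{q'}$ is $2$-Lipschitz on $[0,1]$, and $m_v\le1/2$. Therefore
$$(\alpha_v+a_v)^{q'}+(\beta_v+a_v)^{q'}\le m_v^{q'}+(1-m_v)^{q'}+2a_v\le1-\kappa m_v+2a_v .$$
Multiply by $M_v^{q'}$ and sum over internal nodes. The sum telescopes:
$$\sum_vM_v^{q'}(\kappa m_v-2a_v)\le\sum_v\big(M_v^{q'}-M_{v+}^{q'}-M_{v-}^{q'}\big)\le1 .$$
Put $Z=1+2A$. Since $M_v^{q'}\le M_v$, we obtain $\sum_vM_v^{q'}m_v\le Z/\kappa$. Hölder's inequality and $m_v^{q'}\le m_v$ now give
$$\sum_{v\text{ weak}}M_va_v\le6\sum_vr_vM_vm_v\le6\rho\,(Z/\kappa)^{1/q'}.$$
Adding the strong nodes by (1),
$$Z\le1+2(6\rho)^q+12\rho\,(Z/\kappa)^{1/q'}.$$
If the last term is at most $Z/2$, then $Z\le2+4(6\rho)^q$. Otherwise $Z\le(24\rho)^q\kappa^{1-q}$. Substituting into (2) proves the lemma. ∎

### A.5 Proof of Theorem 1

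For $q\ge2$, the upper bound follows from Lemma 3 and from Lemma 1 applied to $2\phi-1$ with $V=1$. For $q<2$, use $\mathcal H_q\subseteq\mathcal H_2$.

Constant functions give $\mathrm{fat}\ge1$. For the lower bounds we may therefore assume that $\rho$ exceeds any constant depending on $q$.

**Case (i).** Take the points $e_1,\dots,e_N$ with $N=\lfloor\rho^2/4\rfloor$. Given signs $y$, give the root the weight $2y$ and bias zero, and set all other weights to zero. Label the leaves of its two subtrees $+1$ and $-1$. Then $y_if(e_i)=\tanh1>1/2$.

**Case (ii).** Let $D_q=\sum_{j\ge1}2^{-j}(8j^2)^q$ and $k=\lfloor\log_2(\rho^q/D_q)\rfloor\le\min\{h,d\}$. For $\omega\in\{\pm1\}^k$, the point $x(\omega)=(\omega_j/(2j))_{j\le k}$ has squared norm at most $\pi^2/24<1$.

Take a tree of height $k$. Give each of the $2^{k-j}$ nodes on the $j$-th level from the bottom the weight $8j^2e_j$ and bias zero. Then $\sum_v\|w_v\|^q\le2^kD_q\le\rho^q$. On input $x(\omega)$, level $j$ has logit $4j\omega_j$. So the input misses the leaf indexed by $\omega$ with probability at most $\sum_je^{-4j}<1/4$. Assigning arbitrary signs to the leaves gives $\mathrm{fat}\ge2^k\ge\rho^q/(2D_q)$. ∎

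### A.6 Proof of Lemma 4

The bound $S\le2^h$ is trivial. Put $s=\rho\sqrt h$. For $\nu>0$ and $\Delta\sim N(0,\nu I_d)$, let $\pi_l=\mathbb E\,p_l(\Delta)$, where $p_l$ is defined on all of $\mathbb R^d$ by the same formula. Then $\sum_l\pi_l=1$.

Fix a leaf $l$, and let $H$ be the sum of $w_vw_v^\top$ over its ancestors. Thus $\operatorname{tr}H\le s^2$. Since $(\log\sigma)''\ge-1/4$,
$$p_l(x+\Delta)\ge p_l(x)\exp\big(\nabla\log p_l(x)\cdot\Delta-\Delta^\top H\Delta/8\big).$$
For $\|x\|\le1$, shifting the Gaussian gives
$$\pi_l=\mathbb E\Big[p_l(x+\Delta)\,e^{-x\cdot\Delta/\nu-\|x\|^2/(2\nu)}\Big]\ge p_l(x)\,e^{-1/(2\nu)}\,\mathbb Ee^{-\Delta^\top H\Delta/8}.$$
Here we removed the terms linear in $\Delta$ by averaging over $\pm\Delta$ and using $\cosh\ge1$. The last expectation equals $\det(I+\nu H/4)^{-1/2}$. Bound the determinant by the AM–GM inequality and sum over leaves:
$$\log S\le\frac1{2\nu}+\frac d2\log\Big(1+\frac{\nu s^2}{4d}\Big).$$

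The choice $\nu=2/s$ gives $\log S\le s/2$. For the remaining bound, put $t=s/(2d)$, $z=t/(1+t)$ and $\nu=1/(dz)$. The right side becomes $\frac d2\log\big(e^z(1+t+t^2)\big)$. Since $e^z\le1+2z$,
$$e^z(1+t+t^2)\le(1+3t)(1+t)\le(1+2t)^2 .$$
Thus $S\le(1+s/d)^d$. ∎

### A.7 Proof of Lemma 5

Fix a tree. Put $\bar p_l=\max_{\mathcal X}p_l$, $g_l=p_l/\bar p_l$ and $D=2h\rho$.

**Step 1: the logarithm of a leaf.** Absorb the directions of the turns into the parameters, so that $p_l(x)=\prod_{t=1}^h\sigma(w_t\cdot x+b_t)$. Then
$$\log g_l(x)=\log g_l(0)+\sum_{t=1}^h(w_t\cdot x)\int_0^1\sigma(-z\,w_t\cdot x-b_t)\,dz .$$
Evaluating at a maximizer of $p_l$ shows that $|\log g_l(0)|\le h\rho$. Hence $(1+D^{-1}\log g_l)/2$ is a mixture of a constant in $[0,1]$ and functions of the form
$$\tilde n(x)\,\frac{1+w_t\cdot x/\rho}2+(1-\tilde n(x))\,\frac12,\qquad\tilde n(x)=\sigma(-z\,w_t\cdot x-b_t).$$
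By Lemma 2(i) and (K1)–(K3), there is a law $Q_l$ with $\mathrm{KL}(Q_l\|P)\le C(1+\rho^2)$ under which $\psi=2\phi-1\in\{\pm1\}$ has mean $D^{-1}\log g_l$.

**Step 2: the leaf itself.** Draw $J\sim\mathrm{Poisson}(D^2)$ and independent formulas $\phi_1,\dots,\phi_J\sim Q_l$. Put $Y=\prod_{j\le J}(1+\psi_j/D)$. The Poisson generating function gives, at every $x$,
$$\mathbb EY=e^{D\,\mathbb E\psi}=g_l,\qquad\mathbb EY^2=e^{2D\,\mathbb E\psi+1}=e\,g_l^2 .$$

**Step 3: the tree.** Let $P'$ be the law of $(\eta,J,\phi_1,\dots,\phi_J)$ in which, independently, $\eta$ is uniform on $\{-1,0,1\}$, $J\sim\mathrm{Poisson}(D^2)$ and $\phi_j\sim P$. This law does not depend on the tree.

Define $Q'$ with the same law for $J$. With probability $\bar p_l/N$, select leaf $l$, draw $\eta\in\{\pm1\}$ with mean $\theta_l$, and independently draw the formulas from $Q_l$. With the remaining probability $1-S/N$, set $\eta=0$ and draw the formulas from $P$. By convexity and the chain rule,
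$$\mathrm{KL}(Q'\|P')\le\log3+CD^2(1+\rho^2)\le Ch^2(1+\rho)^4 .$$
Since $\bar p_lg_l^2\le p_l$, we also have $\mathbb E_{Q'}[\eta Y]=f/N$ and $\mathbb E_{Q'}[(\eta Y)^2]\le e/N$.

The sum of $N$ independent copies of $\eta Y$ therefore has mean $f$ and second moment at most $1+e$. The joint law of these copies has relative entropy at most $CNh^2(1+\rho)^4$ with respect to $(P')^{\otimes N}$. Lemma 1 completes the proof. ∎

### A.8 Proof of Theorem 2

Both upper bounds follow from Lemmas 4 and 5. For the lower bounds, we first show how a tree reads one coordinate.

**Proposition 1.** *Let $1\le j\le t$ be integers, let $m=2^j$, and suppose $a\sqrt t\ge m^{10}$. Then there are $m$ points in $[-a,a]$ and a tree of height at most $t$, with nodes of the form $\sigma(z+b)$, whose leaf identifies each point with error probability at most $1/32$.*

*Proof.* If $a\ge4m^2$, take the midpoints of $m$ equal subintervals of $[-a,a]$ and perform binary search. Every point is at distance at least $a/m\ge4m$ from every threshold. The error probability is at most $je^{-4m}\le1/32$.

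Otherwise put $a'=\min\{a,1\}\ge a/(4m^2)$, so that $a'\sqrt t\ge m^8/4\ge32m$. Take the midpoints of $m$ equal subintervals of $[-a',a']$. Since $\sigma'\ge1/6$ on $[-1,1]$, their images under $\sigma$ are at least $a'/(3m)$ apart. Apply the test $\sigma(z)$ on all $t$ levels, and return the point whose image is nearest to the observed frequency. By Chebyshev's inequality, the error probability is at most $9m^2/(ta'^2)<1/32$. ∎

**The shattering bound.** Put $s=\rho\sqrt h$. Suppose that positive integers $j,k$ satisfy
$$k\le d,\qquad jk\le h,\qquad 2k\cdot2^{10j}\le s.\tag{3}$$
Let $t=\lfloor h/k\rfloor$ and $a=\rho/\sqrt k$. Then $t\ge j$ and $a\sqrt t\ge s/(2k)\ge2^{10j}$. Apply Proposition 1 to $z=\rho x_i$ for $i=1,\dots,k$ in turn. This gives a grid of $m^k$ points in the unit ball, and one admissible tree that decodes each coordinate with error probability at most $1/32$. By Markov's inequality, with probability at least $3/4$ it decodes at most $k/8$ coordinates wrongly.

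Greedily choose grid points whose pairwise Hamming distances exceed $k/4$. The binary entropy of $1/4$ is less than $0.82$, so a Hamming ball of radius $k/4$ contains at most $2^{0.82k}(m-1)^{k/4}$ points. We obtain at least
$$\frac{m^k}{2^{0.82k}(m-1)^{k/4}}\ge2^{jk/6}$$
codewords. Given signs for the codewords, label each leaf with the sign of a codeword nearest to its decoded word. Every codeword then has margin at least $3/4-1/4$. Thus $\mathrm{fat}\ge2^{jk/6}$.

It remains to choose $j$ and $k$. Note that $\Lambda\le s$. If $s<2^{11}$, the bound $\mathrm{fat}\ge1$ suffices. Otherwise take
$$k=\min\{d,\ h,\ \lfloor s/2^{11}\rfloor\},\qquad j=\min\Big\{\lfloor h/k\rfloor,\ \big\lfloor\tfrac1{10}\log_2\tfrac s{2k}\big\rfloor\Big\}\ge1 .$$
These satisfy (3), and there are three cases.

- If $j=\lfloor h/k\rfloor$, which includes the case $k=h$, then $jk\ge h/2$.
- If $k=\lfloor s/2^{11}\rfloor$, then $jk\ge s/2^{12}$.
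- Otherwise $k=d$ and $s/d\ge2^{11}$, so $jk\ge\frac d{20}\log_2\frac s{2d}\ge\frac d{20}\log(1+s/d)$.

In all cases $jk\ge2^{-12}\Lambda$, as required.

**The order of the logarithm.** Suppose $1\le\rho\le2^h$. Then $\log s\le h$ and $\log s\le d\log(1+s/d)$. Hence $h^2(1+\rho)^4\le16s^4\le16e^{4\Lambda}$. Since also $\Lambda\ge\log2$, the two bounds give $\log(1+\mathrm{Cap})=\Theta(\Lambda)$.

**The constant $0.19$.** Fix $\rho$ and let $h\to\infty$. Let $k=\lfloor s/2\rfloor$, and let $t$ be the largest odd integer not exceeding $h/k$. Use the $n=2^k$ points of $\{\pm k^{-1/2}\}^k$. Test each coordinate $t$ times with $\sigma(\rho x_i)$ and decode by majority.

Each test, viewed as a sign, has mean $\pm\tanh(\rho/(2\sqrt k))$. We have $t\to\infty$ and $\sqrt t\,\tanh(\rho/(2\sqrt k))\to1$. By the central limit theorem, the majority is correct with probability $(1+\gamma)/2$, where $\gamma\to2\Phi(1)-1$.

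Let $\pi_y(x)$ be the probability of decoding the word $y$ on input $x$. Then $\sum_x\pi_y(x)^2=((1+\gamma^2)/2)^k$. We may choose one leaf sign for each word. Khintchine's inequality, $\mathbb E|\sum_i\epsilon_ic_i|\ge\|c\|/\sqrt2$, gives
$$\hat R_n\ge\frac1n\sum_y\mathbb E\Big|\sum_x\epsilon_x\pi_y(x)\Big|\ge\frac1{\sqrt2}\Big(\frac{1+\gamma^2}2\Big)^{k/2}.$$
Hence $\mathrm{Cap}\ge(1+\gamma^2)^k/2$. Finally, $\frac12\log\big(1+(2\Phi(1)-1)^2\big)>0.19$. ∎

### A.9 Proof of Corollary 1

**Part (i).** The class is closed under negation. By symmetrization and McDiarmid's inequality, $n$ draws from one group estimate all means within
$$2\sqrt{\mathrm{Cap}/n}+\sqrt{2\log(2/\delta)/n}$$
with probability at least $1-\delta/2$. Add the errors of the two groups.

**Part (ii).** Arrange shattered points into $N=\lfloor\mathrm{fat}/2\rfloor$ pairs $(x_i,x_i')$. For $y\in\{\pm1\}^N$, form a stream in which $y_i$ determines which member of pair $i$ belongs to group $0$. The other member belongs to group $1$. Then
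$$\mathrm{DP}_y(f)=\Big|\frac1N\sum_iy_i\big(f(x_i)-f(x_i')\big)\Big|,$$
and shattering provides a function $f_y$ with $\mathrm{DP}_y(f_y)\ge1$.

Fix the random seed so that the summary is correct for at least half of all $y$. If one memory state is correct for both $y$ and $y'$, then $\mathrm{DP}_{y'}(f_y)\ge1/2$. By Hoeffding's inequality, for fixed $y$ this holds for at most a fraction $2e^{-N/32}$ of all $y'$. There are therefore at least $e^{N/32}/4$ states, which requires at least $\mathrm{fat}/45-3$ bits. ∎

### A.10 Proof of Corollary 2

Write $\psi=2\phi-1$. At time $t$, predict $\hat y_t=\mathbb E_{P_t}\psi(x_t)$, where
$$dP_t\propto\exp\Big(-\eta\sum_{i<t}\gamma_i\psi(x_i)\Big)\,dP$$
and $\gamma_i\in[-L,L]$ is a subgradient of the $i$-th loss at $\hat y_i$. Let $K=C(1+\rho)^2$ be the bound from Lemma 3. For every forest $f\in\mathcal H_2$ of any height,
$$-\eta\sum_t\gamma_tf(x_t)-K\ \le\ \log\mathbb E_Pe^{-\eta\sum_t\gamma_t\psi(x_t)}\ \le\ -\eta\sum_t\gamma_t\hat y_t+\frac{\eta^2L^2T}2 .$$
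The first inequality is Donsker–Varadhan, and the second applies Hoeffding's lemma at each round. By convexity, the regret is at most $\sum_t\gamma_t(\hat y_t-f(x_t))\le K/\eta+\eta L^2T/2$. Taking $\eta=\sqrt{2K/(L^2T)}$ gives regret at most $L\sqrt{2KT}$. ∎
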